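# Heuristic Dynamic Programming Without Minimization over the Control

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper deals with the control update of Heuristic Dynamic Programming (HDP) for discrete-time nonlinear systems with continuous states and actions. HDP (Werbos, 1992) alternates between minimizing a one-step cost over the control and updating a critic. (Al-Tamimi et al., 2008, 2009) proved that it converges to the solution of the Hamilton-Jacobi-Bellman (HJB) equation without an initial stabilizing policy, provided that both steps are solved exactly. Their implementation replaces the minimization by gradient tuning of an action network. The one-step cost, however, contains the critic evaluated at the next state, and need not be convex in the control. Section six gives a scalar plant on which gradient descent at each state never finds a stabilizing control, even with an exact critic.

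Much of the later theory of value iteration keeps the global minimization, exactly or up to an assumed tolerance. See (Bertsekas, 2017), (Heydari, 2016) and (Granzotto et al., 2026), and also the earlier work of (Lincoln & Rantzer, 2006). Results for locally tuned actions rely on additional structure. (Heydari, 2014) solves the stationarity condition when the input gain or the inverse control weight is small. (Bhandari & Russo, 2024) assume that the one-step problem has no suboptimal stationary points. (Chen et al., 2024) treat the linear quadratic regulator (LQR). Other methods compute the minimum by different means, such as discrete Legendre transforms (Kolarijani et al., 2021) or asymmetric regression over sampled actions (Kostrikov et al., 2022).

The closest earlier algorithm is the envelope condition method of computational economics (Maliar & Maliar, 2013), (Arellano et al., 2016). It reads the action from a derivative of the current value function and then evaluates that action. The single network adaptive critic of (Padhi et al., 2006) also dispenses with the action network. The contraction argument for value iteration does not apply to such schemes, and we know of no theorem giving their convergence to the global optimum of a nonconvex problem.

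In this paper we prove such a theorem for an envelope scheme with a small step size and a small diffusion of the critic. We assume that the plant is continuously differentiable with a stabilizable linearization, that the control cost is quadratic, and that the state cost is smooth and bounded below by a positive definite quadratic. The designer chooses a cost level $C$ and supplies a number $\kappa$ with $\min\{V^*,C\}\le\kappa Q$, where $V^*$ is the optimal value and $Q$ is the state cost. There is no assumption of convexity, small gain, differentiability of $V^*$ or continuity of the optimal policy. The results are as follows.

* The HJB equation has a regularized form that contains no minimization over the control, and all of its approximate solutions are close to the global optimum (Theorem 1 and Corollary 1).
* One finite cosine network, started at zero and tuned by a temporal difference rule with one sampled transition per update, learns $\min\{V^*,C\}$ with high probability. The uniform error is $O(\sqrt\varepsilon\ln(1/\varepsilon))$, where $\varepsilon$ is the diffusion coefficient (Theorems 2 and 3). Thus neither HDP step has to be solved exactly. One version uses no model of the plant.
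* With a small dither, the actions read from the critic are nearly optimal in expectation at every state with $V^*<C$ (Theorem 4).

The mechanism comes from first-order partial differential equations. For a fixed next-stage value, the envelope condition is Clairaut's equation. Its viscosity solution is a Legendre transform, as in the theory of the Riemann problem (Hopf, 1965), (Dafermos, 1973), (Bardi & Osher, 1991), and the order $\sqrt\varepsilon$ is familiar from (Crandall & Lions, 1984). Our contribution is to show that this selection of the global minimum persists in an undiscounted learning loop in which the critic generates its own targets, and under finite approximation and sampling.

As in (Al-Tamimi et al., 2009), training points are drawn from a prescribed compact set. We make no claim about learning along a single trajectory. The network size and the number of updates are polynomial in $1/\varepsilon$, with conservative exponents proportional to the dimension, so the curse of dimensionality remains.

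Section two derives the explicit form of the HJB equation, and Section three states the algorithm. Section four proves convergence. Section five treats the neural network and the resulting controller. Section six gives two analytical examples.

## 2. The discrete-time HJB equation in explicit form

Consider the system

$$x_{k+1}=F(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$

which includes the input-affine case $F(x,u)=f(x)+g(x)u$. The optimal value is

$$V^*(x_0)=\inf_{u_0,u_1,\dots}\ \sum_{k=0}^\infty\big(Q(x_k)+|u_k|^2\big)\in[0,\infty]. \tag{2}$$

A control cost $u^TRu$ with $R>0$ reduces to this one by scaling the input. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the supremum norm of a function.

**Assumption 1.** $F$ is of class $C^1$, $F(0,0)=0$, and the linearization $(A,B)$ of $F$ at the origin is stabilizable. $Q$ is of class $C^2$, $Q(0)=0$, and $Q(x)\ge q|x|^2$ for some $q>0$.

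This assumption is in force throughout. Fix $C>0$ and put

$$V_C=\min\{V^*,C\},\qquad \Omega=\{x:Q(x)\le C\}.$$

The set $\Omega$ is compact, and $V_C=C$ outside it. We first record some standard properties.

**Lemma 1.** $V_C$ is Lipschitz, and there is $\kappa\ge1$ such that

$$\min\{Q,C\}\le V_C\le\kappa Q. \tag{3}$$

Moreover,

$$V_C(x)=\min\Big\{C,\ Q(x)+\min_u\big[\,|u|^2+V_C(F(x,u))\big]\Big\}. \tag{4}$$

*Proof:* Choose a gain $K$ and a vector norm $|\cdot|_*$ in which $A+BK$ has norm less than some $\theta<1$. Near the origin the feedback $Kx$ has cost $O(|x|^2)$. Away from the origin, $Q$ is bounded below by a positive constant and $V_C\le C$. Together with $V^*\ge Q$, this gives (3).

Let $(x_k,u_k)$ be a trajectory of cost less than $C$. It stays in a fixed compact set. At most $k_0$ of its points lie outside a given small neighborhood of the origin, with $k_0$ independent of the trajectory. Hence there are uniform constants $r>0$ and $\Gamma\ge1$ such that, for $|e|_*\le r$,

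$$|F(x_k+e,u_k+Ke)-F(x_k,u_k)|_*\le\theta|e|_*$$

at all but $k_0$ times, and the bound $\Gamma\theta|e|_*$ holds at the remaining times.

If $|x_0'-x_0|_*\le r\Gamma^{-k_0}$, the control $u_k+K(x_k'-x_k)$ therefore gives $|x_k'-x_k|_*\le\Gamma^{k_0}\theta^k|x_0'-x_0|_*$. The two costs differ by at most $c|x_0'-x_0|$, with a uniform $c$. Thus $V_C(x_0')\le V_C(x_0)+c|x_0'-x_0|$ for all such pairs, the case $V_C(x_0)=C$ being trivial. So $V_C$ is Lipschitz.

Truncating Bellman's equation at $C$ gives (4). The inner minimum is attained by continuity and coercivity. ■

The number $\kappa$ is fixed from now on, and any upper estimate of it will do. In the input-affine case, the usual stationarity condition for a critic $V$ is

$$2u+g(x)^T\nabla V\big(f(x)+g(x)u\big)=0. \tag{5}$$

This is implicit in $u$ and may have many roots. To obtain an explicit formula, we define the critic on a space in which the control acts by translation.

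**Definition 1. Decision box:** A decision box is a compact box $Z=Z_1\times Z_2\subset\mathbb R^{p-m}\times\mathbb R^m$, with points $z=(\zeta,s)$, together with Lipschitz maps $\iota:\Omega\to Z$ and $\Phi:Z\to\mathbb R^n$ having the following property. If $x\in\Omega$ and $\iota(x)=(\zeta,s)$, then $Z_2$ contains the ball of radius $\sqrt C$ about $s$, and

$$\Phi(\zeta,a)=F(x,a-s)\quad\text{for all }a\in Z_2 .$$

Two choices are of interest. In each, $Z$ is any sufficiently large box.

(I) *General plant.* Take $p=n+m$, $\iota(x)=(x,0)$ and $\Phi(x,a)=F(x,a)$. Evaluating $\Phi$ means observing one transition, so no model is needed.

(II) *Constant input matrix.* Let $F(x,u)=f(x)+Bu$ with $B$ of full column rank, and choose state coordinates in which $B=[0\ \ I]^T$. Take $p=n$, $\iota=f$ and $\Phi(z)=z$. The critic then has only $n$ arguments, but one must be able to evaluate $f$.

For a continuous function $h$ on $Z$, define

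$$\mathcal Mh(\zeta,s)=\min_{a\in Z_2}\big[\,|a-s|^2+h(\zeta,a)\big].$$

This operator is used only in the analysis. The function to be learned is

$$W^*=\mathcal MH,\qquad H=V_C\circ\Phi. \tag{6}$$

Note that $0\le W^*\le C$. Let $L$ be a Lipschitz constant of $H$.

A critic $W$ on $Z$ gives the value estimate

$$\mathcal VW(x)=\min\big\{Q(x)+\max\{W(\iota(x)),0\},\ \kappa Q(x),\ C\big\},\qquad x\in\Omega, \tag{7}$$

with $\mathcal VW=C$ outside $\Omega$. Both $\mathcal M$ and $\mathcal V$ are monotone and nonexpansive in the supremum norm. Controls with $|u|>\sqrt C$ play no role in (4), so Lemma 1 gives $\mathcal VW^*=V_C$.

A differentiable critic $U$ also gives the action

$$a_U(z)=\operatorname{sat}\big(s-\tfrac12\nabla_sU(z)\big), \tag{8}$$

where sat clips each coordinate to $Z_2$. The target that takes its action from $U$ and its value from $W$ is

$$d[U,W](z)=|a_U(z)-s|^2+\mathcal VW\big(\Phi(\zeta,a_U(z))\big),\qquad d[W]=d[W,W]. \tag{9}$$

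We call $W=d[W]$ the explicit HJB equation. By the envelope theorem, $W^*$ satisfies it at every interior point where $W^*$ is differentiable.

The explicit equation only says that the critic correctly prices its own action. The next lemma, a form of the classical link between Clairaut's equation and the Legendre transform, shows why this can imply global optimality.

**Lemma 2.** Let $h:\mathbb R^m\to\mathbb R$ be arbitrary. Let $w$ be differentiable on $\mathbb R^m$, and suppose that $w(s)-|s-a|^2\to-\infty$ as $|s|\to\infty$, for each $a$. If

$$w(s)=\tfrac14|\nabla w(s)|^2+h\big(s-\tfrac12\nabla w(s)\big)\quad\text{for all }s, \tag{10}$$

then $w(s)=\min_a[\,|a-s|^2+h(a)]$, and $s-\frac12\nabla w(s)$ is a global minimizer.

*Proof:* Fix $a$, and let $s_a$ maximize $w(s)-|s-a|^2$. Then $s_a-\frac12\nabla w(s_a)=a$, and (10) shows that the maximum equals $h(a)$. Hence $w(s)\le|a-s|^2+h(a)$ for all $s$ and $a$. By (10), equality holds at $a=s-\frac12\nabla w(s)$. ■

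In words, a smooth critic chooses the action $a$ at the very point where it most exceeds the cost of that action. Since $W^*$ generally has corners, the algorithm must supply the smoothness.

## 3. The minimization-free HDP algorithm

### 3.1 The algorithm

Functions on $Z$ are extended to $\mathbb R^p$ by repeated reflection in the faces of $Z$. The extension is periodic and has the same Lipschitz constant. Let $\mathcal C^2$ denote the functions whose extension is twice continuously differentiable.

Given a step size $\alpha\in(0,1]$ and a diffusion coefficient $\varepsilon>0$, start with $W_0=0$ and define $W_{i+1}\in\mathcal C^2$ by

$$W_{i+1}-\alpha\varepsilon\Delta W_{i+1}=(1-\alpha)W_i+\alpha\,d[W_i], \tag{11}$$

where $\Delta$ is the Laplacian. Equivalently, $W_{i+1}$ solves the linear least-squares problem

$$\min_W\int_Z\Big(\alpha\big(W-d[W_i]\big)^2+(1-\alpha)(W-W_i)^2+\alpha\varepsilon|\nabla W|^2\Big)dz .$$

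This is the usual HDP critic fit with a damping term and a gradient penalty. At each $z$ it evaluates the single action (8). The costs of two actions are never compared.

### 3.2 The linear case

Let $F=Ax+Bu$ and $Q(x)=x^TQx$. Use choice (II) on the whole space, without clipping. A critic $z^TSz$ gives the control $-B^TSz$, and the Laplacian contributes only a constant. The quadratic part of (11) is

$$S_{i+1}=(1-\alpha)S_i+\alpha\Big[S_iBB^TS_i+(I-S_iBB^T)(Q+A^TS_iA)(I-BB^TS_i)\Big]. \tag{12}$$

This recursion contains no matrix inverse. If $P$ is the stabilizing Riccati solution, then $S=P-PB(I+B^TPB)^{-1}B^TP$ is a fixed point.

Damping is needed even in this case. For a scalar plant with $B=1$, $Q=2$ and $\alpha=1$, one finds $S_1=2$ and $S_{i+1}\ge S_i^2$, so (12) diverges.

## 4. Convergence of the algorithm

We enclose the critic between an upper and a lower barrier, and show that each iteration allows the barriers to move inward. For $\delta>0$ put

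$$\psi(v)=3\delta+4\kappa\delta\ln(1+\kappa v/\delta),\qquad \gamma=1-1/\kappa .$$

On $[0,\infty)$ the function $\psi$ is increasing and concave, with slope at most $4\kappa^2$. It satisfies

$$\min\{\psi(\gamma v),\ \kappa v\}\le\psi(v)-2\delta. \tag{13}$$

Indeed, if $t=\kappa v/\delta\le1$, then $\kappa v\le\delta\le\psi(v)-2\delta$. If $t\ge1$, then

$$\ln\frac{1+t}{1+\gamma t}\ge\frac{(1-\gamma)t}{1+t}\ge\frac1{2\kappa},$$

so $\psi(v)-\psi(\gamma v)\ge2\delta$.

The next lemma takes the place of a discount factor. The use of (3) for this purpose follows (Lincoln & Rantzer, 2006).

**Lemma 3.** Let $M\ge1$ and $H^\pm=H\pm M\psi(H)$. Then, on $Z$,

$$(\mathcal V\mathcal MH^+)\circ\Phi\le H^+-2M\delta,\qquad (\mathcal V\mathcal MH^-)\circ\Phi\ge H^-+2M\delta .$$

*Proof:* Fix $x$ and let $v=V_C(x)$. By (3) and (7), every critic satisfies $0\le\mathcal VW(x)\le\kappa v$, and hence $|\mathcal VW(x)-v|\le\kappa v$. In view of (13) and $M\ge1$, it suffices to prove

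$$\mathcal V\mathcal MH^+(x)\le v+M\psi(\gamma v),\qquad \mathcal V\mathcal MH^-(x)\ge v-M\psi(\gamma v). \tag{14}$$

Both inequalities are trivial outside $\Omega$, so let $x\in\Omega$. For a control $u$, write $v'=V_C(F(x,u))$.

The first inequality is trivial if $v=C$. Otherwise take the minimizing $u$ in (4). Then $|u|\le\sqrt C$ and $v'\le v-Q(x)\le\gamma v$, so

$$\mathcal V\mathcal MH^+(x)\le Q(x)+|u|^2+v'+M\psi(v')\le v+M\psi(\gamma v).$$

For the second inequality let $\vartheta(t)=t-M\psi(t)$. This function is convex and $\vartheta(0)<0$. The required lower bound equals $v/\kappa+\vartheta(\gamma v)$. If $\vartheta(\gamma v)\le0$, it follows from $\mathcal VW(x)\ge Q(x)\ge v/\kappa$.

Suppose that $\vartheta(\gamma v)>0$, so that $\vartheta$ is increasing on $[\gamma v,\infty)$. The last two entries in (7) are at least $v$. It remains to show, for every $u$, that

$$Q(x)+|u|^2+\vartheta(v')\ge v-M\psi(\gamma v).$$

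If $v'\le\gamma v$, this follows from $Q(x)+|u|^2+v'\ge v$. If $v'>\gamma v$, it follows from $Q(x)\ge v/\kappa$ and $\vartheta(v')\ge\vartheta(\gamma v)$. ■

Two further facts are needed. First, $\mathcal M$ does not increase Lipschitz constants. To see this, let $a$ be optimal at $(\zeta,s)$, and use $a'=\operatorname{sat}(a+s'-s)$ at $(\zeta',s')$. Then $|a'-s'|\le|a-s|$ and $|a'-a|\le|s'-s|$.

Second, let $\mathcal Gh(z)=\mathbb E\,h(z+\sqrt\varepsilon\,\xi)$, where $\xi$ is a standard Gaussian vector in $\mathbb R^p$. If $h$ has Lipschitz constant $\ell$, then

$$\|\mathcal Gh-h\|\le\ell\sqrt{p\varepsilon},\qquad \varepsilon\|\Delta\mathcal Gh\|\le\ell\sqrt{p\varepsilon}. \tag{15}$$

The second bound follows from $\Delta\mathcal Gh(z)=\varepsilon^{-1/2}\,\mathbb E[\xi^T\nabla h(z+\sqrt\varepsilon\xi)]$. It also holds for the Laplacian in $\zeta$ alone. A second integration by parts gives

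$$\varepsilon\|\Delta\mathcal Gh\|\le2p\|h\|. \tag{16}$$

**Theorem 1.** Let Assumption 1 and (3) hold, and let $\alpha\in(0,1]$, $\varepsilon>0$ and $\eta\ge0$. Suppose that a finite or infinite sequence $U_i\in\mathcal C^2$ satisfies

$$\big\|U_{i+1}-\alpha\varepsilon\Delta U_{i+1}-(1-\alpha)U_i-\alpha\,d[U_{i+1},U_i]\big\|\le\alpha\eta. \tag{17}$$

Put

$$\delta=\eta+2m\varepsilon+15\kappa^2L\sqrt{p\varepsilon},\qquad \Lambda=4+4\kappa\ln(1+\kappa C/\delta).$$

Then, for every $i$,

$$\|U_i-W^*\|\le\Lambda\max\big\{\delta,\ (1-\alpha/\Lambda)^i\,\|U_0-W^*\|\big\}. \tag{18}$$

*Proof:* Let $e=5\kappa^2L\sqrt{p\varepsilon}$, so that $\delta=\eta+2m\varepsilon+3e$ and $\psi(C)+e\le\Lambda\delta$. Define

$$M_i=\max\big\{1,\ (1-\alpha/\Lambda)^i\|U_0-W^*\|/\delta\big\},\qquad H_i^\pm=H\pm M_i\psi(H).$$

The functions $H_i^\pm$ and $\mathcal MH_i^\pm$ have Lipschitz constants at most $5\kappa^2LM_i$. For these functions, both bounds in (15) are therefore at most $M_ie$.

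We use one upper barrier for each action $a\in Z_2$, and a single lower barrier:

$$Y^+_{i,a}(\zeta,s)=|a-s|^2+(\mathcal GH_i^+)(\zeta,a),\qquad Y_i^-=\mathcal G\mathcal MH_i^- .$$

Since $0\le M_i-M_{i+1}\le\alpha M_i/\Lambda$, each barrier changes by at most $\alpha M_i\delta$ from step $i$ to step $i+1$. We show by induction that

$$Y_i^-\le U_i\le Y^+_{i,a}\quad\text{on }Z,\text{ for all }a\in Z_2. \tag{19}$$

At $i=0$, the inequality $\psi\ge3\delta$ gives $Y^+_{0,a}\ge W^*+M_0\delta\ge U_0$ and $Y_0^-\le W^*-M_0\delta\le U_0$.

Assume (19) at step $i$, and write $M=M_i$. By (15), and by minimizing over $a$,

$$\mathcal MH_i^--Me\le U_i\le\mathcal MH_i^++Me. \tag{20}$$

Lemma 3 then gives

$$H_i^-+2M\delta-Me\le(\mathcal VU_i)\circ\Phi\le H_i^+-2M\delta+Me. \tag{21}$$

*Upper barrier.* Fix $a$, and let $z=(\zeta,s)$ maximize $U_{i+1}-Y^+_{i,a}$ over $Z$. Regard $Y^+_{i,a}$ as defined on all of $\mathbb R^p$ by its formula. Reflecting a point into $Z$ leaves $U_{i+1}$ and $(\mathcal GH_i^+)(\cdot,a)$ unchanged, and does not increase $|a-s|$. Hence $z$ is a maximizer over $\mathbb R^p$, even if it lies on the boundary of $Z$. It follows that

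$$\nabla_sU_{i+1}(z)=2(s-a),\qquad \varepsilon\Delta U_{i+1}(z)\le2m\varepsilon+Me.$$

The first relation says that $a_{U_{i+1}}(z)=a$. Therefore, by (21) and (15),

$$d[U_{i+1},U_i](z)\le|a-s|^2+H_i^+(\zeta,a)-2M\delta+Me\le Y^+_{i,a}(z)-2M\delta+2Me .$$

Substituting this and $U_i(z)\le Y^+_{i,a}(z)$ into (17) yields

$$U_{i+1}(z)-Y^+_{i,a}(z)\le\alpha\big(\eta+2m\varepsilon+3Me-2M\delta\big)\le-\alpha M\delta .$$

Since $z$ is a maximizer, $U_{i+1}\le Y^+_{i,a}-\alpha M\delta\le Y^+_{i+1,a}$ throughout $Z$.

*Lower barrier.* Let $z\in Z$ minimize $U_{i+1}-Y_i^-$. Both functions are invariant under the reflections, so $z$ is a minimizer over $\mathbb R^p$, and $\varepsilon\Delta U_{i+1}(z)\ge-Me$. Whatever action is taken at $z$, (21) gives

$$d[U_{i+1},U_i](z)\ge\mathcal MH_i^-(z)+2M\delta-Me\ge Y_i^-(z)+2M\delta-2Me .$$

Hence, by (17),

$$U_{i+1}(z)-Y_i^-(z)\ge\alpha(2M\delta-3Me-\eta)\ge\alpha M\delta.$$

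Thus $U_{i+1}\ge Y_{i+1}^-$ on $Z$, which completes the induction.

Finally, (20) gives $\|U_i-W^*\|\le M_i(\psi(C)+e)\le\Lambda\delta M_i$. This is (18). ■

**Corollary 1.** Under Assumption 1 and (3), every $U\in\mathcal C^2$ with $\|U-\varepsilon\Delta U-d[U]\|\le\eta$ satisfies

$$\|\mathcal VU-V_C\|\le\|U-W^*\|\le\Lambda\delta,$$

with $\delta$ and $\Lambda$ as in Theorem 1.

*Proof:* Apply Theorem 1 to the constant sequence $U_i=U$, and let $i\to\infty$. ■

The corollary applies to a critic in $\mathcal C^2$ of any architecture, however it was trained. It certifies near-optimality from a residual that involves one action at each point.

In (17) the action is taken from the new critic, whereas (11) takes it from the old one. The next lemma controls the difference. From here on, $c$ denotes positive constants that depend only on $F$, $Q$, $C$, $\kappa$ and the decision box, unless stated otherwise. We write $[h]=\sup_{z\ne z'}|h(z)-h(z')|/|z-z'|^{1/2}$. Every target (9) takes values in $[0,D]$, where $D=C+(\operatorname{diam}Z_2)^2$.

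**Lemma 4.** Let $\alpha,\varepsilon\in(0,1]$, and let $d_i:Z\to[0,D]$ be Lipschitz functions. The recursion

$$U_0=0,\qquad U_{i+1}-\alpha\varepsilon\Delta U_{i+1}=(1-\alpha)U_i+\alpha d_i \tag{22}$$

defines a sequence in $\mathcal C^2$ with $0\le U_i\le D$ and

$$\|\nabla U_i\|\le c\varepsilon^{-1/2},\qquad[\nabla U_i]\le c\varepsilon^{-3/4},\qquad\|\nabla U_{i+1}-\nabla U_i\|\le c\alpha^{1/4}\varepsilon^{-1/2}. \tag{23}$$

The constants do not depend on $i$ or on the Lipschitz constants of the $d_i$.

*Proof:* The operator $\mathcal R=(I-\alpha\varepsilon\Delta)^{-1}$ equals $\mathbb E\exp(\tau\Delta)$, where $\tau$ is exponentially distributed with mean $\alpha\varepsilon$. It is convolution with a radial probability density whose gradient is integrable. It therefore maps Lipschitz functions into $\mathcal C^2$. Solving (22) gives

$$U_i=\sum_{l=1}^i\alpha(1-\alpha)^{l-1}\mathcal R^ld_{i-l},$$

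so $0\le U_i\le D$.

The heat kernel satisfies

$$\|\nabla \exp(t\Delta)h\|\le ct^{-1/2}\|h\|,\qquad [\nabla \exp(t\Delta)h]\le ct^{-3/4}\|h\|.$$

If $l\ge1$ is drawn with probability $\alpha(1-\alpha)^{l-1}$, the sum of $l$ independent copies of $\tau$ is exponential with mean $\varepsilon$. Its moment of order $-b$ is $\Gamma(1-b)\varepsilon^{-b}$ for $b<1$. Taking $b=1/2$ and $b=3/4$ proves the first two bounds in (23).

For the third, write $U_{i+1}-U_i=(\mathcal R-I)U_i+\alpha\mathcal R(d_i-U_i)$. The gradient of the first term is bounded by $c(\alpha\varepsilon)^{1/4}[\nabla U_i]$, and that of the second by $c\alpha(\alpha\varepsilon)^{-1/2}$. ■

**Theorem 2.** Let Assumption 1 and (3) hold, and let $0<\varepsilon\le1/2$ and $0<\alpha\le\varepsilon^6$.

a) The iterates of (11) satisfy, for all $i\ge1/(\alpha\varepsilon)$,

$$\|\mathcal VW_i-V_C\|\le\|W_i-W^*\|\le c\sqrt\varepsilon\,\ln(1/\varepsilon). \tag{24}$$

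b) More generally, let $W_0,\dots,W_I\in\mathcal C^2$ be arbitrary, and define $U_i$ by (22) with $d_i=d[W_i]$. Suppose that

$$\|W_i-U_i\|+\|\nabla W_i-\nabla U_i\|\le b\,\varepsilon\quad\text{for all }i\le I. \tag{25}$$

Then (24) holds for both $W_i$ and $U_i$ when $1/(\alpha\varepsilon)\le i\le I$, with $c$ depending also on $b$.

*Proof:* For $W\in\mathcal C^2$, the function $\mathcal VW$ has Lipschitz constant at most $c(1+\|\nabla W\|)$ on $\Omega$. It equals $C$ wherever $Q\ge C$, so the same constant works on $\mathbb R^n$. In particular $d[W]$ is Lipschitz, and Lemma 4 applies. Part a) is the case $W_i=U_i$ of part b).

To prove b), change first the value and then the action in (9). This gives

$$\|d[W_i]-d[U_{i+1},U_i]\|\le\|W_i-U_i\|+c\big(1+\|\nabla U_i\|\big)\,\|\nabla W_i-\nabla U_{i+1}\|.$$

By (23), (25) and $\alpha\le\varepsilon^6$, the last norm is at most $c\varepsilon$. The whole right side is then at most $c\sqrt\varepsilon$, so $U_i$ satisfies (17) with $\eta=c\sqrt\varepsilon$.

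In Theorem 1, $\delta$ is now of order $\sqrt\varepsilon$ and $\Lambda\le c\ln(1/\varepsilon)$. Also $\|U_0-W^*\|\le C$. For $i\ge1/(\alpha\varepsilon)$,

$$(1-\alpha/\Lambda)^i\le\exp\big(-1/(\varepsilon\Lambda)\big)\le c\sqrt\varepsilon .$$

The claim follows from (18), (25) and $\mathcal VW^*=V_C$. ■

## 5. Neural network approximation for value and action

We now replace (11) by a finite network that is tuned from one sample at a time. The same network supplies both the value and the action.

### 5.1 Temporal difference tuning of the critic

Let $Z=\prod_{l=1}^p[o_l,o_l+b_l]$. The activation functions are

$$\phi_j(z)=c_j\prod_{l=1}^p\cos\frac{\pi j_l(z_l-o_l)}{b_l},\qquad j\in\{0,\dots,N\}^p,$$

with $c_j$ chosen to make them orthonormal under the uniform distribution on $Z$. They satisfy $-\Delta\phi_j=\mu_j\phi_j$, where $\mu_j=\sum_l(\pi j_l/b_l)^2$.

The critic is $W_i=\sum_jw_i^j\phi_j$, with all weights initially zero. At step $i$, draw $z_i$ uniformly from $Z$, independently of the past. Evaluate the target (9) at this one point, and set

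$$w_{i+1}^j=\frac{w_i^j+\alpha\,\phi_j(z_i)\big(d[W_i](z_i)-W_i(z_i)\big)}{1+\alpha\varepsilon\mu_j}. \tag{26}$$

The numerator is the temporal difference rule of (Sutton, 1988). The denominator is a weight decay that increases with frequency. Under choice (I), one update uses one observed transition. Under choice (II), it uses at most one evaluation of $f$, and there is no separate sampling of actions.

**Theorem 3.** Let Assumption 1 and (3) hold. For $0<\varepsilon\le1/2$, choose

$$N=\lceil\varepsilon^{-4}\rceil,\qquad\alpha=\varepsilon^3N^{-2p-2}.$$

With probability at least $1-c\exp(-1/(c\varepsilon))$, the network (26) satisfies

$$\sup_{x\in\mathbb R^n}\big|\mathcal VW_i(x)-\min\{V^*(x),C\}\big|\le\|W_i-W^*\|\le c\sqrt\varepsilon\,\ln(1/\varepsilon) \tag{27}$$

simultaneously for all $1/(\alpha\varepsilon)\le i\le\alpha^{-2}$. If the sampled term in (26) is replaced by its mean over $Z$, then (27) holds for every $i\ge1/(\alpha\varepsilon)$.

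*Proof:* Define $U_i$ by (22), using the targets $d_i=d[W_i]$ that the network actually generates. Since $\alpha\le\varepsilon^6$, it suffices to verify (25).

Let $\Pi_N$ be the Fourier partial sum of order $N$ in each variable, applied to periodic extensions. It commutes with differentiation. On reflected functions it is the orthogonal projection onto the span of the $\phi_j$. Jackson's theorem and the logarithmic bound on the Lebesgue constant (Zygmund, 1959), applied in each variable, give

$$\|h-\Pi_Nh\|\le c(\ln N)^pN^{-1/2}[h]$$

for periodic $h$. Apply this to $U_i$ and its first derivatives. By Lemma 4 and $\varepsilon^{-7/4}\le N^{7/16}$,

$$\|U_i-\Pi_NU_i\|+\|\nabla(U_i-\Pi_NU_i)\|\le c(\ln N)^pN^{-1/2}\varepsilon^{-3/4}\le c\varepsilon. \tag{28}$$

Let $r_i^j$ be the coefficients of $W_i-\Pi_NU_i$. Subtracting the projection of (22) from (26) gives

$$(1+\alpha\varepsilon\mu_j)\,r^j_{i+1}=(1-\alpha)r_i^j+\alpha\nu_i^j,\qquad r_0^j=0, \tag{29}$$

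where $\nu_i^j$ is $\phi_j(z_i)(d_i-W_i)(z_i)$ minus its conditional mean. In the averaged algorithm $\nu_i^j=0$, so $W_i=\Pi_NU_i$, and (25) holds for all $i$.

For the sampled algorithm, let $\sigma$ be the first $i$ with $\max_j|r_i^j|>\varepsilon N^{-p-1}$. There are $(N+1)^p$ coefficients, and $\|\phi_j\|+\|\nabla\phi_j\|\le cN$. Together with (28), this shows that (25) holds for $i<\sigma$, with a constant $b$ independent of $\varepsilon$. In particular $\|W_i\|\le c$ and $|\nu_i^j|\le c$ for $i<\sigma$.

Let $\tilde r_i^j$ solve (29) with $\nu_i^j$ replaced by $\nu_i^j\mathbf 1_{\{i<\sigma\}}$. Then $\tilde r_i^j=r_i^j$ for $i\le\sigma$. For fixed $i$, the variable $\tilde r_i^j$ is a sum of bounded martingale differences with deterministic weights. The squares of these weights sum to at most $\alpha^2\sum_{l\ge0}(1-\alpha)^{2l}\le\alpha$. The inequality of (Azuma, 1967) gives

$$\Pr\big(|\tilde r_i^j|>\varepsilon N^{-p-1}\big)\le2\exp\Big(-\frac{\varepsilon^2N^{-2p-2}}{c\alpha}\Big)=2\exp\Big(-\frac1{c\varepsilon}\Big).$$

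The number of pairs $(i,j)$ with $i\le\alpha^{-2}$ is bounded by a polynomial in $1/\varepsilon$. After enlarging $c$, a union bound gives $\Pr(\sigma\le\alpha^{-2})\le c\exp(-1/(c\varepsilon))$. On the event $\sigma>\alpha^{-2}$, Theorem 2 b) applies and gives (27). ■

**Remark.** The accuracy (27) is reached after $O(\varepsilon^{-8p-12})$ transitions. Suppose that the algorithm is rerun for $\varepsilon=1/2,1/3,\dots$, and stopped each time at $i=\lceil1/(\alpha\varepsilon)\rceil$. By the Borel-Cantelli lemma, the resulting value estimates converge uniformly to $\min\{V^*,C\}$ with probability one.

### 5.2 The controller

The optimal policy may jump, while (8) is continuous and must pass through intermediate actions near a jump. A small dither makes it unlikely that a poor intermediate action is used.

Let $I=\lceil1/(\alpha\varepsilon)\rceil$ and $J=\lceil1/\alpha\rceil$. At a state $x\in\Omega$ with $\iota(x)=(\zeta_0,s_0)$, the controller proceeds as follows, with fresh random numbers at each time step.

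1. Draw $i$ uniformly from $\{I,\dots,I+J-1\}$.
2. Draw a standard Gaussian $\xi$, and reflect $\iota(x)+\sqrt\varepsilon\xi$ into $Z$ to obtain $z$.
3. Apply $u=a_{W_i}(z)-s_0$.

Outside $\Omega$ it applies $u=0$.

**Theorem 4.** Under the hypotheses of Theorem 3, let $\rho=\sqrt\varepsilon\ln(1/\varepsilon)$. With the probability stated there, training produces a controller with the following properties.

a) At every $x$ with $V^*(x)<C$,

$$\mathbb E\big[Q(x)+|u|^2+V_C(F(x,u))\big]\le V^*(x)+c\rho. \tag{30}$$

b) Let $T\ge1$ and $0<t\le C-V^*(x_0)$. With probability at least $1-cT\rho/t$ over the controller's random numbers, the closed loop satisfies

$$\sum_{k=0}^{T-1}\big(Q(x_k)+|u_k|^2\big)+V^*(x_T)\le V^*(x_0)+t,\qquad V^*(x_T)\le\gamma^TV^*(x_0)+t. \tag{31}$$

*Proof:* Work on the event $\sigma>\alpha^{-2}$ from the preceding proof. Since $I+J\le\alpha^{-2}$, both $W_i$ and $U_i$ are within $c\rho$ of $W^*$ for $I\le i\le I+J$.

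Write $z=(\zeta,s)$ and $a=a_{W_i}(z)$. We have $|z-\iota(x)|\le\sqrt\varepsilon|\xi|$. Since $H$ is Lipschitz and $Z$ is bounded, (27) gives

$$|u|^2+V_C(F(x,u))=|a-s_0|^2+H(\zeta_0,a)\le d_i(z)+c\rho+c\sqrt\varepsilon|\xi| .$$

The expectation of $d_i(z)$ is the value at $\iota(x)$ of

$$\frac1J\sum_i\mathcal Gd_i=\frac1J\sum_i\mathcal GU_i+\frac{\mathcal G(U_{I+J}-U_I)}{\alpha J}-\frac\varepsilon J\sum_i\Delta\mathcal GU_{i+1},$$

where the sums run over $I\le i<I+J$ and we have used (22). The first term on the right is within $c\rho$ of $W^*$, by (15). The second is bounded by $c\rho$, because $\alpha J\ge1$. The third is bounded by $c\rho$, by (15) applied to $W^*$ and (16) applied to $U_{i+1}-W^*$. Since $Q(x)+W^*(\iota(x))=V^*(x)$ whenever $V^*(x)<C$, this proves a).

For b), define

$$G_k=Q(x_k)+|u_k|^2+V_C(x_{k+1})-V_C(x_k)$$

before the first time that $V^*(x_k)\ge C$, and set $G_k=0$ from that time on. By (4), $G_k\ge0$, and by a), $\mathbb EG_k\le c\rho$. Markov's inequality gives $\sum_{k<T}G_k<t$ with probability at least $1-cT\rho/t$.

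On this event, induction gives $V_C(x_k)<V^*(x_0)+t\le C$ for all $k\le T$. Hence $V_C=V^*$ along the trajectory. Summing the definition of $G_k$ yields the first inequality in (31). By (3), $V^*(x_{k+1})\le\gamma V^*(x_k)+G_k$, which yields the second. ■

For fixed $\varepsilon$, Theorem 4 gives nearly optimal transfer to a small neighborhood of the origin with high probability. It does not assert asymptotic stability.

## 6. Examples

The first example shows that the stationarity condition (5) cannot replace the minimization in HDP. The second shows the role of the diffusion.

### 6.1 A plant on which gradient descent on the action fails

Let $x_{k+1}=f(x_k)+u_k$ be scalar, with $Q(x)=x^2$. Let $f$ be any smooth function with $|f(x)|\le5|x|$ and $f=2$ on $X=[1/2,3/2]$. The control $u=-f(x)$ reaches the origin in one step. Hence $V^*\le26Q$ everywhere, and $V^*<7$ on $X$.

Run HDP from $V_0=0$ with exact value updates. At each state, compute the action by gradient descent, starting from the previous action. Then $V_1(x)=x^2$ and $u_1(x)=-f(x)/2$, so $u_1=-1$ on $X$.

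Suppose that $V_i(x)=x^2+2(i-1)$ on $X$. For $x\in X$, the one-step cost $u^2+V_i(2+u)$ has a strict local minimum at $u=-1$. Condition (5) holds there, and gradient descent does not move. The value update gives

$$V_{i+1}(x)=x^2+1+V_i(1)=x^2+2i\quad\text{on }X .$$

By induction, $V_i\to\infty$ on $X$, and every policy $u_i$ with $i\ge1$ sends $X$ to the false equilibrium $x=1$.

This plant satisfies Assumption 1. With $C=7$ and $\kappa=26$, Theorems 3 and 4 show that (26) learns $V^*$ on $X$ to any prescribed accuracy, and yields nearly optimal controls there, with probability tending to one as $\varepsilon\to0$.

### 6.2 A false solution with one corner

Let $h\ge0$ be continuous, with $h(0)=0$ and $h(a)=1+(|a|-2)^2$ for $|a|\ge1$. The function

$$w(s)=1+\tfrac12(|s|-2)^2$$

has the growth required in Lemma 2 and satisfies (10) at every $s\ne0$. Yet $w(0)=3$, while $\min_a[a^2+h(a)]=0$.

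The action $s-\frac12w'(s)$ jumps from $-1$ to $1$ at the corner, so it never visits the best well. A residual that vanishes almost everywhere is therefore no certificate of optimality. The diffusion in (11) keeps the critic smooth, so that the skipped actions are taken somewhere. This is the property used for the upper barrier in Theorem 1.

## 7. Conclusion

We have shown that HDP can approach the global optimum of a nonconvex discrete-time problem without minimizing over the control. The action is read from the gradient of the critic, and the critic is tuned by temporal differences with a frequency-dependent weight decay. Under Assumption 1, and given the bound $\kappa$, one finite network learns the optimal value on any prescribed sublevel set, to any accuracy, from independently sampled transitions. No action network or initial stabilizing policy is needed, and under choice (I) no model is needed either.

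The analysis is for cosine networks and uniform sampling, and its parameter choices are far from practical. Theorem 1 itself does not depend on the architecture. It remains open when smaller networks can keep the residual (17) small.
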